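# Clipped Influence Functions: Poisoning-Resistant Data Attribution for Smooth High-Dimensional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Can data attribution be trusted when some training samples were designed to defeat it? Rescaled influence functions (RIF) can expose one poisoned sample, but two samples can hide each other. We introduce *clipped influence functions*. These additive scores are computed by screening the data and then clipping each sample's contribution to the inverse-Hessian solve, or to the backward pass through training.

Suppose that an adversary who knows the test point replaces $k$ samples, and let $\eta$ bound the scale of one sample's influence on the clean data. We prove three guarantees, each with error $O(k\eta)$. The scores of the surviving poisoned samples add up to the true effect of the attack, no $k$ clean samples can be made to look responsible, and the clean model's prediction is recovered efficiently. The guarantees are deterministic and hold for linear queries in two settings:

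- generalized linear models with smooth Lipschitz convex losses, under curvature and incoherence conditions on the clean data;
- smooth non-convex gradient descent, with bounded total step size and bounded second moments of the clean data.

For logistic regression on $n$ Gaussian samples of arbitrary unknown covariance, with dimension $\log n\le d\le(1-\Omega(1))n$ and bounded mean-square margin, the error is $\widetilde O(k\sqrt d/n)$. In the second setting, the same rate holds at a sub-Gaussian test point for networks with a mean-field first layer of any width and a head of fixed size. Nearly $\sqrt n$ poisoned samples are thus tolerated when $d\asymp n$. In the logistic model, no predictor beats chance once $k\gg n/\sqrt d$.

## 1 Introduction

*Data attribution* assigns each training sample a score that measures its responsibility for a prediction. A standard use is to trace a suspicious prediction back to poisoned data [KL17]. The samples being scored may then have been chosen by someone who knows the scoring rule, which raises the question:

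> ***Secure Attribution:** If an adversary controls $k$ training samples, can we efficiently determine what they did to a prediction, and undo it?*

The question is most pressing in high dimension. With $n$ samples and $d$ features, an ordinary sample moves a test prediction by about $\sqrt d/n$. A mislabeled copy of the test point moves it by about $d/n$. When $d\asymp n$, one poisoned sample can therefore change the answer.

Rubinstein and Hopkins [RH25a] show that influence functions badly underestimate this attack and that their *rescaled influence function* (RIF) detects it. They also caution that they do not expect RIF to be a secure defense in general. Indeed, in least squares, the RIFs of $k$ identical samples with total leverage $h$ add up to $(1-h)/(1-h/k)$ times the true effect of removing them. Already for $k=2$, this ratio tends to zero as $h\to1$. The accuracy theorem of [RH25a] excludes such coalitions by assuming incoherence of the whole dataset, including the part that an adversary would control.

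We show that a modification of RIF is secure. The poisoned feature vectors are arbitrary, and all geometric assumptions concern the clean data. The error is the size of the effect of $k$ *ordinary* samples, however large the effect of the attack.

- **Generalized linear models (Theorem 2.1).** We need a smooth Lipschitz convex loss, and clean data that satisfy curvature and incoherence conditions. The guarantee needs no regularization and does not depend on the condition number of the features.
- **Non-convex training (Theorem 2.3).** We need bounded smooth updates, a bounded total step size, and bounded clean second moments. This covers a class of feature-learning networks, with constants that do not depend on the input dimension or the width of the first layer.
- **The budget (Corollaries 2.2 and 2.4, Proposition 2.5).** For the random test points considered in the corollaries, the error vanishes when $k$ is below $n/\sqrt d$ by a logarithmic factor. In the logistic model, no method can tolerate $k\gg n/\sqrt d$.

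The earlier guarantees for targeted poisoning that we know of reach the budget $n/\sqrt d$ only when $n\gg d^{3/2}$. When $d\asymp n$, they tolerate $O(1)$ poisoned samples.

**Organization.** Section 1.1 defines the methods and Section 2 states the results. Sections 3 and 4 discuss earlier work and limitations. All proofs are in the appendices.

### 1.1 Attacks, Screening, and Clipped Influence Functions

**Attacks.** Let $\mathcal C$ be a clean dataset of $n$ samples. Training on it gives a model $\theta^*$ and a prediction $p^*$. Except in Corollary 2.4, the prediction is $p^*=v^\top\theta^*$ for a query vector $v$, such as a test point.

A *$k$-attack*, for an integer $k\ge1$, deletes at most $k$ samples and inserts at most $k$ others. It may depend on $\mathcal C$, the query and the defense.

The defender sees only the attacked dataset and the query. It keeps a subset $S$ and trains on it, obtaining a model $\tilde\theta$ with prediction $\tilde p$. It then outputs scores $(s_i)_{i\in S}$ and a repaired prediction $\hat p$. We write
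$$B=S\setminus\mathcal C,\qquad G=S\cap\mathcal C,\qquad R=\mathcal C\setminus S$$
for the surviving poisoned samples, the surviving clean samples and the missing clean samples. The defender does not know these sets.

**Definition.** A method is *secure at level $\xi$* if, for every $k$-attack, it discards at most $k$ clean samples and satisfies:

1. **No hiding:** $\left|p^*-\tilde p-\sum_{i\in B}s_i\right|\le\xi$.
2. **No framing:** $\sum_{i\in T}|s_i|\le\xi$ for every $T\subseteq G$ with $|T|\le k$.
3. **Repair:** $|\hat p-p^*|\le\xi$.

**Screening.** Both of our methods start with a screen that does not depend on the query. Initially $S$ is the whole attacked dataset and every sample has suspicion $\omega_i=0$. In each round, a *test* either accepts $S$ or returns a probability vector $q$ on $S$. In the second case, we add to $\omega$ the largest multiple of $q$ that keeps every $\omega_i\le1$. We then discard one sample with $\omega_i=1$ and repeat.

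**Clipped Rescaled Influence Functions.** In a generalized linear model, a sample is a pair $(x_i,\ell_i)$ with $x_i\in\mathbb R^d$. For a set of samples $A$ with design matrix $X_A$, and a fixed $\lambda\ge0$, put
$$L_A(\theta)=\sum_{i\in A}\ell_i(x_i^\top\theta)+\frac\lambda2\|\theta\|^2,\qquad H_A(\theta)=\nabla^2L_A(\theta),$$
$$M_A=\lambda I+X_A^\top X_A,\qquad P_A=X_AM_A^{-1}X_A^\top .$$
The method CRIF takes parameters $k,\mu,\eta$. Let $\operatorname{clip}$ be the projection onto the centered ball of radius $2\eta$. Let $\rho$ be the Huber function, defined by $\rho(0)=0$ and $\rho'=\operatorname{clip}$.

1. *Screen.* The test solves
$$\min\Big\{\langle I-P_S,Z\rangle:\ Z\succeq0,\ \operatorname{tr}Z=1,\ \sum_{i,j}|Z_{ij}|\le k\Big\}.\tag{1}$$
It accepts if the value exceeds $\mu/4$. Otherwise it returns $q_i=Z_{ii}$ for an optimal $Z$.
2. *Train.* Let $\tilde\theta$ minimize $L_S$. Put $\psi_i=\ell_i'(x_i^\top\tilde\theta)$ and $D_i=\ell_i''(x_i^\top\tilde\theta)$.
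3. *Solve with clipping.* Let $u$ minimize
$$Q(u)=\frac\lambda2\|u\|^2+\sum_{i\in S}D_i\,\rho(x_i^\top u)-v^\top u.\tag{2}$$
Put $a_i=x_i^\top u$, and flag the set $F=\{i\in S:|a_i|>2\eta\}$.
4. *Score.* Put $h_i=0$ for $i\in F$, and $h_i=D_i\,x_i^\top H_{S\setminus F}(\tilde\theta)^{-1}x_i$ otherwise. Output
$$s_i=\frac{\psi_ia_i}{1-h_i},\qquad \hat p=\tilde p+\sum_{i\in F}s_i .$$

If nothing is flagged, then $u=H_S(\tilde\theta)^{-1}v$, and $s_i$ is exactly the RIF of sample $i$ in direction $v$. A flagged sample contributes no curvature to (2). RIF removes a sample's own curvature before scoring it, and CRIF also removes the curvature of its flagged accomplices.

**The Clipped Backward Pass.** For iterative training, a sample is a pair $(A_i,g_i)$. Here $A_i$ is a linear map from the parameter space to a Euclidean space, and $g_i$ is a vector field on that space, with Jacobian $J_i$. Training on $S$ runs
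$$\theta_{t+1}=\theta_t-\frac{\gamma_t}{n}\sum_{i\in S}A_i^\top g_i(A_i\theta_t),\qquad 0\le t<N,\tag{3}$$
and returns $\tilde\theta=\theta_N$. The initialization $\theta_0$, the steps $\gamma_t>0$ and the normalization $n$ are fixed. Put $\Gamma=\sum_t\gamma_t$. Gradient descent on losses $\ell_i(A_i\theta)$, convex or not, is the case $g_i=\nabla\ell_i$.

The method takes parameters $\kappa,\beta,\eta$. Its test accepts if $\frac1n\sum_{i\in S}A_i^\top A_i\preceq2\kappa I$. Otherwise it returns $q_i\propto\|A_iz\|^2$ for a top eigenvector $z$ of this matrix. After training, set $u_N=v$ and compute
$$a_{it}=\frac1nA_iu_{t+1},\qquad u_t=u_{t+1}-\gamma_t\sum_{i\in S}A_i^\top J_i(A_i\theta_t)^\top\operatorname{clip}(a_{it}).\tag{4}$$
The outputs are
$$s_i=\sum_t\gamma_t\langle a_{it},g_i(A_i\theta_t)\rangle,\qquad F=\{i\in S:|s_i|>2\beta\Gamma\eta\},\qquad\hat p=\tilde p+\sum_{i\in F}s_i .$$
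Without clipping, these are the usual scores obtained by differentiating through training [IE25]. The recursion uses the clipped vectors, whereas the scores use the unclipped ones.

## 2 Theoretical Results

We treat convex programs and eigenvector computations as solved exactly.

### 2.1 Generalized Linear Models

Every loss, clean or poisoned, is assumed to satisfy $|\ell_i'|\le1$ and $0\le\ell_i''\le1$, and to have a $1$-Lipschitz second derivative. The logistic loss qualifies, as do smoothed Huber losses with arbitrary labels.

We assume that $M=M_{\mathcal C}$ is invertible and that $L_{\mathcal C}$ has a minimizer $\theta^*$. Put $H=H_{\mathcal C}(\theta^*)$. The following assumptions involve only the clean data.

**Assumption 1 (Curvature Survives Deletions).** For some $\mu\in(0,1]$ and $K\le\infty$, we have $H_{\mathcal C\setminus T}(\theta^*)\succeq\mu M$ whenever $|T|\le K$.

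**Assumption 2 (Clean Incoherence).** There is a symmetric matrix $E$ with $\max_{i,j}|E_{ij}|\le\delta$ such that $I-P_{\mathcal C}\succeq\mu I+E$.

**Assumption 3 (Clean Influence Scale).** For some $\eta>0$, the numbers $a_i^*=x_i^\top H^{-1}v$ satisfy $\sum_{i\in T}(a_i^*)^2\le k\eta^2$ for every $T\subseteq\mathcal C$ with $|T|\le k$.

**Theorem 2.1 (Security of CRIF).** *There are $c_0,C_0>0$, depending only on $\mu$, such that the following holds. Under Assumptions 1–3, if $k\le c_0\min\{K,1/\delta\}$, then CRIF is secure at level $C_0k\eta$. It solves (1) at most $2k+1$ times and flags at most $C_0k$ samples.*

*If in addition there is no attack and $\max_i|a_i^*|\le\eta$, then nothing is discarded or flagged, $\hat p=p^*$, and the scores are the RIFs.*

The proof, in Appendix A, multiplies two errors. In the norm given by $M$, screening keeps $\tilde\theta$ within $O(\sqrt k)$ of $\theta^*$. This is too weak to protect a prediction, since the whole displacement may point toward the query. Clipping keeps $u$ within $O(\eta\sqrt k)$ of the clean vector $H^{-1}v$. An exact identity then bounds the attribution error by the product of these two scales.

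**Interpreting the Assumptions and Theorem 2.1.** The three assumptions are analogues of the single-sample, incoherence and projection conditions of [RH25a]. The restriction $k\lesssim1/\delta$ also appears there.

Assumption 1 gives $(P_{\mathcal C})_{ii}\le1-\mu$. Assumption 2 therefore holds whenever $|x_i^\top M^{-1}x_j|\le\delta$ for $i\ne j$. If $\lambda>0$, both assumptions hold for *every* dataset with $K=\infty$, $\delta=0$ and $\mu=\lambda/(\lambda+\|X_{\mathcal C}\|^2)$. Incoherence is what allows weak or zero regularization.

The order $k\eta$ cannot be improved. Take $d=1$, $x_i=v=1$ and $\lambda=0$, with a smoothed Huber loss whose second derivative is $1$ on residuals in $[-\frac12,\frac12]$. Compare the dataset with all labels $0$ to the dataset in which $k$ labels are changed to $\frac12$. Both satisfy the assumptions with $\mu=\frac12$, $K=n/2$ and $\delta=\eta=1/n$. Each is a $k$-attack on the other, and their predictions differ by $k\eta/2$.

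For Gaussian features we can evaluate all the parameters.

**Corollary 2.2 (Logistic Regression).** *Fix $\gamma\in(0,1)$ and $b>0$. Let $x_1,\dots,x_n$ be independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$ and $d\ge\log n$. Give them arbitrary binary labels and the logistic loss. Let the test point $v\sim\mathcal N(0,\Sigma)$ be independent of the clean data. Outside an event of probability $O(1/n)$, the following holds. If either*

*(i) $d\le(1-\gamma)n$, $\lambda\ge0$, and $\theta^*$ exists with $\frac1n\sum_i(x_i^\top\theta^*)^2\le b^2$, or*

*(ii) $d\le n/\gamma$ and $\lambda\ge\gamma n\|\Sigma\|$,*

*then for every $k\le cn/\sqrt{d\log n}$, CRIF is secure at level*
$$C\,\frac{k\sqrt{d\log n}}{n}.$$
*All constants depend only on $\gamma$ and $b$. The parameters given to CRIF do not depend on $\Sigma$.*

The margin condition in (i) is the usual behavior of the maximum likelihood estimator in a logistic model with bounded signal, in the range of $d/n$ where that estimator exists [SC19].

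The corollary compares $\hat p$ with the prediction of the model actually fitted to the clean sample. Its bound has no sampling-error term. Such a term would be of constant size when $d\asymp n$.

### 2.2 Non-Convex Training

Every $g_i$, clean or poisoned, is now assumed to be continuously differentiable, with $\|g_i\|\le\beta$ and $\|J_i\|_{\rm op}\le\beta$ everywhere. The poisoned maps $A_i$ are arbitrary. Let $\theta_t^*$, $u_t^*$ and $a_{it}^*$ be the result of running (3) and (4) on $\mathcal C$ without clipping, and put $\theta^*=\theta_N^*$.

**Assumption 4 (Clean Second Moments).** $\frac1n\sum_{i\in\mathcal C}A_i^\top A_i\preceq\kappa I$.

**Assumption 5 (Clean Influence Scale Along Training).** For some $\eta>0$, all $i\in\mathcal C$ and all $t$, we have $\|a_{it}^*\|\le\eta$, and the map $z\mapsto J_i(z)^\top a_{it}^*$ is $\beta\eta$-Lipschitz.

The second clause follows from the first when $J_i$ is $\beta$-Lipschitz. We use the weaker form to handle wide networks.

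**Theorem 2.3 (Security of the Clipped Backward Pass).** *Under Assumptions 4 and 5, for every $k$, the clipped backward pass is secure at level $C_1k\eta$. It runs its test at most $2k+1$ times and flags at most $C_1k$ samples. The constant $C_1$ depends only on $\kappa$, $\beta$ and $\Gamma$.*

After the screen, the cost is one training run, plus one backward pass for each query.

**Neural Networks.** Consider $m$ neurons $(w_r,c_r)\in\mathbb R^d\times\mathbb R^p$ and the model
$$\Phi(x)=\frac1m\sum_{r=1}^m\sigma(w_r^\top x,c_r)\in\mathbb R^p,\qquad f(x)=\varphi(\Phi(x)).$$
A sample $(x,y)$ has loss $\ell_y(\Phi(x))$. We assume that $\sigma$, $\varphi$ and every $\ell_y$ have derivatives of orders one to three bounded by $\beta_0$. All parameters are trained by gradient descent on $\frac1n$ times the total loss, with the mean-field step sizes $m\gamma_t$.

Coordinates of $c_r$ can serve as biases and outgoing weights. Coordinates that $\sigma$ passes through unchanged can serve as trainable weights of the head $\varphi$.

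For a bounded number of bounded steps, the model therefore includes tanh networks with logistic loss that have a first hidden layer of any width and a fixed number of further layers of fixed width. In such a network, parameters other than the $w_r$ that start bounded stay bounded on any $O(n)$ samples. The functions can then be cut off outside that bounded region.

**Corollary 2.4 (Networks).** *Let $\kappa\ge1$ and $n\ge2$. Suppose that the clean inputs satisfy $\|X_{\mathcal C}\|^2\le\kappa n$ and $\|x_i\|^2\le\kappa d$. The labels and the initialization are arbitrary. Let $x_0$ be independent of the clean data and the initialization, with $\mathbb Ee^{\langle z,x_0\rangle}\le e^{\kappa\|z\|^2/2}$ for all $z$.*

*With probability at least $1-1/n$ over $x_0$, one screen, one training run and $m(p+1)$ clipped backward passes give an attribution for the network output $f(x_0)$ that is secure, for every $k$, at level*
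$$C\,\frac{k\sqrt{d\log(nmN)}}{n}.$$
*The constant $C$ depends only on $\kappa,\beta_0,p$ and $\Gamma$.*

Standard Gaussian inputs with $\log n\le d=O(n)$ satisfy the hypotheses with high probability for a constant $\kappa$.

### 2.3 The Limit of Any Defense

The scale $n/\sqrt d$ is known to be a barrier for noiseless halfspaces [GKM21]. We record the corresponding fact for the logistic model.

**Proposition 2.5.** *Let $\theta_\circ$ be uniform on the unit sphere, and let $x_0,\dots,x_n$ be independent $\mathcal N(0,I)$ vectors. Draw the labels from the logistic model with parameter $\theta_\circ$. There is an adversary, knowing $\theta_\circ$ and $x_0$ and flipping at most $k$ labels, against which every predictor outputs $\operatorname{sign}(\theta_\circ^\top x_0)$ with probability at most $\frac12+\frac{n}{4k\sqrt d}$.*

For $k\gg n/\sqrt d$, it follows that no defense can reproduce the decisions of a clean model whose accuracy exceeds $\frac12$ by a constant. In this sense the budget in Corollary 2.2 is optimal up to a factor $\sqrt{\log n}$.

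## 3 Related Work

Koh and Liang [KL17] brought influence functions to modern machine learning and connected them with poisoning. Rubinstein and Hopkins studied RIF in high dimension [RH25a], and later proved sharper accuracy bounds, including for adversarially chosen deletions from random data [RH25b]. Their auditing algorithms [RH24] certify that a given regression is insensitive to deletions. These works do not give secure scores for adversarially *constructed* samples, and they do not repair a prediction.

Masking of outliers is a classical phenomenon [RL87], and concentrated attacks are known to defeat practical sanitizers [KSL22]. Hammoudeh and Lowd [HL22] use renormalized influence for target-driven sanitization and evaluate it empirically.

Without distributional assumptions, the optimal excess error under targeted poisoning at VC dimension $d$ is $\Theta(kd/n)$ in the realizable case [HKM+22] and $\widetilde\Theta(\sqrt{kd/n})$ in the agnostic case [CKMW25]. Both bounds are vacuous for $k\ge n/d$. Partition-and-vote defenses [LF21] train each voter on $O(n/k)$ samples, so they certify a different model from the one trained on all the data.

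Closest to our corollaries, Gao, Karbasi and Mahmoody [GKM21] identify the budget $n/\sqrt d$ for halfspaces under the uniform distribution. Balcan, Blum, Hanneke and Sharma [BBHS22] give polynomial-time guarantees for isotropic log-concave distributions. On spherically symmetric data, these guarantees cover most test points only once the separator is learned to error $o(1/\sqrt d)$, which requires $n\gg d^{3/2}$. Our guarantees hold even when the parameter cannot be estimated consistently.

Robust regression [DKS19, ABCS26] controls the norm of the parameter error. Converting such a bound into one for a targeted prediction loses a factor $\sqrt d$.

We borrow several tools. The screen is a form of filtering [DKK+16], and (1) is the sparse PCA relaxation of [dGJL07]. Corrections whose error is a product of two errors underlie debiased estimation [JM14, CCD+18] and adjoint error estimation [BR01]. The new step is to clip the adjoint equation at the scale of clean influence. This recovers the adjoint of the clean *sample* from poisoned data, including for nonlinear and non-convex training.

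## 4 Discussion and Conclusion

**Additivity Without Assumptions on the Removed Set.** Our algorithms never see the division into clean and poisoned samples. Suppose the screen discards nothing. Then a single list of scores predicts the leave-$B$-out effect to within $O(k\eta)$, simultaneously for every $B$ of size at most $k$ whose *complement* satisfies our assumptions. The samples in $B$ may interact strongly, and the comparison is with true retraining.

**Limitations.** The methods need valid bounds for their parameters, in particular for $\eta$. The repair is computed separately for each query. The error $O(k\eta)$ is additive, so it does not give relative accuracy for groups of ordinary influence.

The constant in Theorem 2.3 grows exponentially with $\kappa\beta\Gamma$. That theorem does not cover long training runs or ReLU activations, and Corollary 2.4 allows only one wide layer. The corollaries require a test point that the adversary knows but does not choose. We report no experiments.

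**Conclusion.** In the settings studied here, screening and clipping reduce the power of $k$ adversarial samples to that of $O(k)$ ordinary ones. For Gaussian logistic regression, the scale $n/\sqrt d$ that limits the analysis of RIF in [RH25a] is also, up to a logarithm, the number of poisoned samples that can be efficiently undone.

## A Proof of Theorem 2.1

In this appendix, $\lesssim$ hides constants that depend only on $\mu$. They do not depend on $c_0$, which we take sufficiently small at the end. We begin with three lemmas.

**Lemma A.1 (Screening).** *Suppose that, whenever at most $k$ clean samples have been discarded, any vector $q$ returned by the test has at most half its mass on clean samples. Then the screen discards at most $k$ clean samples and runs at most $2k+1$ tests.*

*Proof.* We induct on the rounds. The total suspicion ever given to clean samples is at most the total given to poisoned samples, which is at most $k$. Each discarded clean sample has suspicion $1$, so at most $k$ of them are discarded. Every failed test discards one sample, so at most $2k$ tests fail. ∎

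**Lemma A.2 (The Semidefinite Test).** *If $2k\le K$ and $\delta k\le\mu/8$, then test (1) satisfies the hypothesis of Lemma A.1. The accepted set has $|R|\le2k$ and $M_S\preceq(4/\mu)M$.*

*Proof.* Consider a round in which at most $k$ clean samples have been discarded, so that $|R|\le2k$. Then $M_S\succeq M_G\succeq H_G(\theta^*)\succeq\mu M$, so $P_S$ is defined.

For any $A$ with $M_A\succ0$,
$$z^\top(I-P_A)z=\min_\theta\big\{\|z-X_A\theta\|^2+\lambda\|\theta\|^2\big\}.$$
Apply this with $A=S$ and drop the terms indexed by $B$. Then add terms indexed by $R$ with freely chosen responses $y$, which does not change the minimum. Assumption 2 and $\|E_{RR}\|\le\delta|R|\le\mu/2$ give
$$\begin{aligned}
z^\top(I-P_S)z&\ge\min_{y\in\mathbb R^R}(z_G,y)^\top(I-P_{\mathcal C})(z_G,y)\\
&\ge\mu\|z_G\|^2+z_G^\top E_{GG}z_G+\min_y\Big\{\frac\mu2\|y\|^2+2y^\top E_{RG}z_G\Big\}\\
&=\mu\|z_G\|^2+z_G^\top E'z_G,
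\end{aligned}$$
where $E'=E_{GG}-\frac2\mu E_{GR}E_{RG}$. The entries of $E'$ have absolute value at most $\delta+2\delta^2|R|/\mu\le2\delta$.

Every feasible $Z$ is a sum of matrices $zz^\top$. Therefore
$$\langle I-P_S,Z\rangle\ge\mu\operatorname{tr}Z_{GG}-2\delta k\ge\mu\operatorname{tr}Z_{GG}-\mu/4 .$$
If the test fails, this gives $\operatorname{tr}Z_{GG}\le\frac12$, as Lemma A.1 requires.

Now suppose the test accepts. For every unit vector $z$ supported on $B$, the matrix $zz^\top$ is feasible, so $z^\top P_Sz\le1-\mu/4$. Equivalently, $X_B^\top X_B\preceq(1-\mu/4)M_S$. Hence $(\mu/4)M_S\preceq M_G\preceq M$. ∎

From now on, $S$ is the accepted set. We change coordinates by multiplying every $x_i$ and $v$ by $M^{-1/2}$, and every $\theta$ and $u$ by $M^{1/2}$. Predictions and scores are unchanged. The matrix $\lambda I$ becomes some $\Lambda\succeq0$, and
$$M=I,\qquad\|X_{\mathcal C}\|\le1,\qquad\|X_S\|\le2/\sqrt\mu .\tag{5}$$
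Write $D_i^*=\ell_i''(x_i^\top\theta^*)$. The next lemma applies both to training and to the clipped solve.

**Lemma A.3 (Localization).** *Let $W(z)=\frac12z^\top\Lambda z+\sum_{i\in S}\phi_i(x_i^\top z)-y^\top z$, where each $\phi_i$ is convex and differentiable. Let $z^\circ$ be a point, $G'\subseteq G$ and $g,r>0$. Suppose that $\|\nabla W(z^\circ)\|\le g$ and*
$$t\big(\phi_i'(x_i^\top z^\circ+t)-\phi_i'(x_i^\top z^\circ)\big)\ge(D_i^*-\mu/2)\,t^2\qquad\text{for }i\in G',\ |t|\le r .$$
*If $|\mathcal C\setminus G'|+(4g/(\mu r))^2\le K$, then $W$ has a minimizer, and every minimizer is within $4g/\mu$ of $z^\circ$.*

*Proof.* Let $\|\zeta\|=4g/\mu$. Let $T$ consist of $\mathcal C\setminus G'$ and the clean indices with $|x_i^\top\zeta|>r$. By (5), there are at most $\|\zeta\|^2/r^2$ of the latter, so $|T|\le K$.

Use the hypothesis for $i\in\mathcal C\setminus T$ and convexity for the other indices of $S$. By Assumption 1,
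$$\langle\nabla W(z^\circ+\zeta)-\nabla W(z^\circ),\zeta\rangle\ge\zeta^\top H_{\mathcal C\setminus T}(\theta^*)\zeta-\frac\mu2\|X_{\mathcal C}\zeta\|^2\ge\frac\mu2\|\zeta\|^2 .$$
Hence $\langle\nabla W(z^\circ+\zeta),\zeta\rangle\ge g\|\zeta\|>0$. By convexity, $W$ strictly increases along every ray from $z^\circ$ beyond distance $4g/\mu$. Both claims follow. ∎

*Proof of Theorem 2.1.* Let $T_0\subseteq\mathcal C$ index the $\min\{k,n\}$ largest values of $|a_i^*|$. By Assumption 3, $|a_i^*|\le\eta$ outside $T_0$. Splitting the sum at $T_0$ gives
$$\sum_{i\in\mathcal C}w_i^2(a_i^*)^2\le\eta^2\big(k+\|w\|^2\big)\qquad\text{for all }w\in[0,1]^{\mathcal C}.\tag{6}$$

**Bounding the change in the model.** Since $\nabla L_{\mathcal C}(\theta^*)=0$,
$$\nabla L_S(\theta^*)=\sum_{i\in B}\ell_i'(x_i^\top\theta^*)x_i-\sum_{i\in R}\ell_i'(x_i^\top\theta^*)x_i .$$
By (5), this vector has norm $\lesssim\sqrt k$. Apply Lemma A.3 to $L_S$ at $\theta^*$, with $G'=G$ and $r=\mu/2$. Its size condition holds because $k\le c_0K$. So $\tilde\theta$ exists, and $\Delta=\tilde\theta-\theta^*$ satisfies
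$$\|\Delta\|\lesssim\sqrt k .\tag{7}$$

Define $\psi_i$ and $D_i$ for $i\in R$ by the same formulas as on $S$. For $i\in\mathcal C$, put $\nu_i=\min\{1,|x_i^\top\Delta|\}$. Then $|D_i-D_i^*|\le\nu_i$ and $\|\nu\|\lesssim\sqrt k$.

**Bounding the error of the clipped solve.** Let $u^*=H^{-1}v$. Then $v=\Lambda u^*+\sum_{i\in\mathcal C}D_i^*a_i^*x_i$, so
$$\nabla Q(u^*)=\sum_{i\in B}D_i\operatorname{clip}(x_i^\top u^*)\,x_i+\sum_{i\in\mathcal C}\big(\mathbf 1_{i\in G}D_i\operatorname{clip}(a_i^*)-D_i^*a_i^*\big)x_i .$$
The first sum has at most $k$ coefficients, each of size at most $2\eta$. In the second sum, the $i$th coefficient has size at most $|a_i^*|$ for $i\in R\cup T_0$, and at most $\nu_i|a_i^*|$ otherwise. By (5) and (6), $\|\nabla Q(u^*)\|\lesssim\eta\sqrt k$.

Let $G'=\{i\in G\setminus T_0:|x_i^\top\Delta|\le\mu/2\}$. By (5) and (7), $|\mathcal C\setminus G'|\lesssim k$. For $i\in G'$, the function $D_i\rho$ is quadratic on $[a_i^*-\eta,a_i^*+\eta]$, with second derivative $D_i\ge D_i^*-\mu/2$.

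Lemma A.3 therefore applies to $Q$ at $u^*$ with $r=\eta$. It shows that $u$ exists and that $\|u-u^*\|\lesssim\eta\sqrt k$. With $e_i=x_i^\top(u-u^*)$, we obtain
$$\sum_{i\in S}e_i^2\lesssim k\eta^2 .\tag{8}$$

**Flagged samples and rescaling.** A flagged sample in $G\setminus T_0$ has $|e_i|>\eta$. So (8) gives $|F|\lesssim k$.

For $i\in S\setminus F$, Assumption 1 and $k\le c_0K$ give
$$H_{S\setminus(F\cup\{i\})}(\tilde\theta)\succeq H_{G'\setminus(F\cup\{i\})}(\theta^*)-\frac\mu2I\succeq\frac\mu2I .$$
Thus $h_i$ is defined. By the Sherman–Morrison formula and (5),
$$1\le\frac1{1-h_i}=1+D_i\,x_i^\top H_{S\setminus(F\cup\{i\})}(\tilde\theta)^{-1}x_i\le1+\frac8{\mu^2}.\tag{9}$$

**No framing.** Let $T\subseteq G$ with $|T|\lesssim k$. By (6), (8), (9) and Cauchy–Schwarz,
$$\sum_{i\in T}|s_i|\lesssim\sum_{i\in T}\big(|a_i^*|+|e_i|\big)\lesssim k\eta .\tag{10}$$

**No hiding.** For $i\in\mathcal C$, let $r_i=\psi_i-\ell_i'(x_i^\top\theta^*)-D_i^*x_i^\top\Delta$. The conditions on $\ell_i''$ give $|r_i|\le\nu_i|x_i^\top\Delta|$.

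We compute $\nabla L_{\mathcal C}(\tilde\theta)$ in two ways, from $\nabla L_{\mathcal C}(\theta^*)=0$ and from $\nabla L_S(\tilde\theta)=0$:
$$H\Delta+\sum_{i\in\mathcal C}r_ix_i=\sum_{i\in R}\psi_ix_i-\sum_{i\in B}\psi_ix_i .$$
Take the inner product with $u^*$, and use $x_i^\top u^*=a_i-e_i$ for $i\in B$. This gives the exact identity
$$p^*-\tilde p-\sum_{i\in B}\psi_ia_i=\sum_{i\in\mathcal C}r_ia_i^*-\sum_{i\in R}\psi_ia_i^*-\sum_{i\in B}\psi_ie_i .$$
By (6) and (7), the first sum on the right has size at most
$$\|X_{\mathcal C}\Delta\|\Big(\sum_{i\in\mathcal C}\nu_i^2(a_i^*)^2\Big)^{1/2}\lesssim k\eta .$$
The second has size $\lesssim k\eta$ by (6), and the third by (8).

For $i\in B\cap F$ we have $s_i=\psi_ia_i$. For $i\in B\setminus F$, both $|s_i|$ and $|\psi_ia_i|$ are $\lesssim\eta$, by (9). Replacing $\psi_ia_i$ with $s_i$ on $B$ thus costs $O(k\eta)$, which proves the no-hiding bound.

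**Repair.** We have
$$\sum_{i\in F}s_i-\sum_{i\in B}s_i=\sum_{i\in F\cap G}s_i-\sum_{i\in B\setminus F}s_i .$$
Both sums on the right are $O(k\eta)$, by (10) and the preceding paragraph. The repair bound now follows from the no-hiding bound.

**The unattacked case.** With no poisoned samples, a failed test would have $\operatorname{tr}Z_{GG}=1$, contradicting Lemma A.2. So $S=\mathcal C$, and $\tilde\theta=\theta^*$ because $H\succ0$. If $\max_i|a_i^*|\le\eta$, then $\nabla Q(u^*)=0$ and $Q$ has Hessian $H$ near $u^*$. Hence $u=u^*$ and $F=\varnothing$. ∎

## B Proof of Theorem 2.3

Here $\lesssim$ hides constants that depend only on $\kappa,\beta,\Gamma$.

**The screen.** If the test fails, its unit eigenvector satisfies $\sum_{i\in S}\|A_iz\|^2>2\kappa n$. By Assumption 4, the clean samples contribute at most $\kappa n$ to this sum. Lemma A.1 applies, so $|R|\le2k$.

For every subset $U$ of $\mathcal C$ or of the accepted set $S$, and all vectors $z$ and $y_i$,
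$$\sum_{i\in U}\|A_iz\|^2\le2\kappa n\|z\|^2,\qquad\Big\|\sum_{i\in U}A_i^\top y_i\Big\|^2\le2\kappa n\sum_{i\in U}\|y_i\|^2 .\tag{11}$$
The second inequality is the dual of the first.

Write $g_{it}$ and $J_{it}$ for $g_i$ and $J_i$ evaluated at $A_i\theta_t$. Write $g_{it}^*$ and $J_{it}^*$ for their values at $A_i\theta_t^*$.

**The forward pass.** The difference $\Delta_t=\theta_t-\theta_t^*$ satisfies $\Delta_0=0$ and
$$\Delta_{t+1}=\Delta_t-\frac{\gamma_t}n\Big[\sum_{i\in\mathcal C}A_i^\top(g_{it}-g_{it}^*)+\sum_{i\in B}A_i^\top g_{it}-\sum_{i\in R}A_i^\top g_{it}\Big].\tag{12}$$
By (11),
$$\|\Delta_{t+1}\|\le(1+2\kappa\beta\gamma_t)\|\Delta_t\|+O\big(\gamma_t\sqrt{k/n}\big).$$
Since $\prod_t(1+2\kappa\beta\gamma_t)\le e^{2\kappa\beta\Gamma}$, we get $\|\Delta_t\|\lesssim\sqrt{k/n}$. Hence
$$\sum_{i\in\mathcal C}\|A_i\Delta_t\|^2\lesssim k .\tag{13}$$

**The backward pass.** Put $\zeta_t=u_t-u_t^*$ and $e_{it}=A_i\zeta_{t+1}/n$. Then $\zeta_N=0$ and $\zeta_t=\zeta_{t+1}-\gamma_t\sum_iA_i^\top y_{it}$, where
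$$y_{it}=\begin{cases}J_{it}^\top\big(\operatorname{clip}(a_{it})-a_{it}^*\big)+(J_{it}-J_{it}^*)^\top a_{it}^*,&i\in G,\\[2pt] J_{it}^\top\operatorname{clip}(a_{it}),&i\in B,\\[2pt] -(J_{it}^*)^\top a_{it}^*,&i\in R.\end{cases}$$
The map $\operatorname{clip}$ is $1$-Lipschitz and fixes $a_{it}^*$. With Assumption 5, this gives
$$\|y_{it}\|\le\beta\|e_{it}\|+\beta\eta\|A_i\Delta_t\|\qquad\text{for }i\in G .$$
On $B\cup R$ we have $\|y_{it}\|\le2\beta\eta$. By (11) and (13),
$$\|\zeta_t\|\le(1+2\kappa\beta\gamma_t)\|\zeta_{t+1}\|+O\big(\gamma_t\eta\sqrt{nk}\big).$$
It follows that $\|\zeta_t\|\lesssim\eta\sqrt{nk}$, and therefore
$$\sum_{i\in S}\|e_{it}\|^2\lesssim k\eta^2\qquad\text{for every }t.\tag{14}$$

**No hiding.** For $i\in\mathcal C$, put $r_{it}=\langle a_{it}^*,\,g_{it}-g_{it}^*-J_{it}^*A_i\Delta_t\rangle$. By Assumption 5, the function $z\mapsto\langle a_{it}^*,g_i(z)\rangle$ has a $\beta\eta$-Lipschitz gradient. So $|r_{it}|\le\frac12\beta\eta\|A_i\Delta_t\|^2$.

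Take the inner product of (12) with $u_{t+1}^*$ and use the clean backward recursion:
$$\langle u_{t+1}^*,\Delta_{t+1}\rangle=\langle u_t^*,\Delta_t\rangle-\gamma_t\Big[\sum_{i\in\mathcal C}r_{it}+\sum_{i\in B}\langle a_{it}-e_{it},g_{it}\rangle-\sum_{i\in R}\langle a_{it}^*,g_{it}\rangle\Big].$$
Summing over $t$, with $\Delta_0=0$ and $\langle u_N^*,\Delta_N\rangle=\tilde p-p^*$, gives
$$p^*-\tilde p-\sum_{i\in B}s_i=\sum_t\gamma_t\Big[\sum_{i\in\mathcal C}r_{it}-\sum_{i\in B}\langle e_{it},g_{it}\rangle-\sum_{i\in R}\langle a_{it}^*,g_{it}\rangle\Big].$$
The three inner sums are $O(k\eta)$, by (13), (14) and Assumption 5 respectively.

**No framing and repair.** Let $\bar e_i=\Gamma^{-1}\sum_t\gamma_t\|e_{it}\|$. Jensen's inequality and (14) give $\sum_{i\in S}\bar e_i^2\lesssim k\eta^2$.

For $i\in G$ we have $|s_i|\le\beta\Gamma(\eta+\bar e_i)$. By Cauchy–Schwarz, any $O(k)$ clean samples have total absolute score $O(k\eta)$. A flagged clean sample has $\bar e_i>\eta$, so $|F|\lesssim k$.

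Finally, every unflagged poisoned sample has $|s_i|\le2\beta\Gamma\eta$. Thus $\sum_{i\in F}s_i-\sum_{i\in B}s_i=O(k\eta)$, and the repair bound follows from the no-hiding bound. ∎

## C Proofs of the Corollaries and the Lower Bound

### C.1 Proof of Corollary 2.2

We use two standard bounds.

- The singular values of an $m\times d$ standard Gaussian matrix lie in $[\sqrt m-\sqrt d-t,\sqrt m+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$ [DS01].
- We have $|\chi_m^2-m|\le2\sqrt{mt}+2t$ with probability at least $1-2e^{-t}$ [LM00].

We may assume that $n$ is large. Let $Y=X_{\mathcal C}\Sigma^{-1/2}$. Since $d\ge\log n$, all rows of $Y$ have norm $O(\sqrt d)$ with probability $1-O(1/n)$.

**Curvature in case (i).** Choose $\alpha\in(0,\gamma/2]$ with $\alpha\log(e/\alpha)\le\gamma^2/256$. Then $\sqrt{1-\alpha}-\sqrt{1-\gamma}\ge\gamma/4$. Take $t=\gamma\sqrt n/8$ and a union bound over the at most $(e/\alpha)^{\alpha n}$ sets of size at most $\alpha n$. With probability $1-e^{-\Omega(n)}$,
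$$\frac{\gamma^2n}{64}I\preceq Y_{\mathcal C\setminus T}^\top Y_{\mathcal C\setminus T}\preceq9nI\qquad\text{for all }|T|\le\alpha n .\tag{15}$$

At most $\alpha n/2$ samples have $|x_i^\top\theta^*|>b\sqrt{2/\alpha}$. On all other samples, $D_i^*$ is bounded below by a positive constant. For $|T|\le K:=\alpha n/2$, it follows from (15) that
$$H_{\mathcal C\setminus T}(\theta^*)\succeq\lambda I+c'n\Sigma\succeq\mu M,$$
where $c',\mu>0$ depend only on $\gamma$ and $b$. We also take $\mu\le\gamma^2/576$.

**Incoherence in case (i).** Let $\Pi=Y(Y^\top Y)^{-1}Y^\top$. Then $P_{\mathcal C}\preceq\Pi$, and (15) gives $\Pi_{ii}\le1-\gamma^2/576\le1-\mu$.

For a fixed unit vector $z$, the variable $z^\top\Pi z$ has the law of $\chi_d^2/(\chi_d^2+\chi_{n-d}^2)$, with independent summands in the denominator. It is therefore within $O(\sqrt{d\log n}/n)$ of $d/n$ with probability $1-O(n^{-3})$.

Apply this to the normalized sum and difference of each pair of coordinate vectors, and subtract. We obtain $|\Pi_{ij}|=O(\sqrt{d\log n}/n)$ for all $i\ne j$. Assumption 2 holds with $\delta$ of this order, taking $-E$ to be the off-diagonal part of $\Pi$.

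**Case (ii).** With probability $1-e^{-\Omega(n)}$, we have $\|X_{\mathcal C}\|^2=O(n\|\Sigma\|)=O(\lambda)$. Assumptions 1 and 2 then hold with constant $\mu$, $K=\infty$ and $\delta=0$. Also $H\succeq\lambda I\succeq\gamma n\Sigma$.

**Influence scale.** In both cases, $\|\Sigma^{1/2}H^{-1}\Sigma^{1/2}\|=O(1/n)$. Given the clean data, $a_i^*$ is a centered Gaussian with standard deviation $\|\Sigma^{1/2}H^{-1}x_i\|=O(\sqrt d/n)$. A union bound gives $\max_i|a_i^*|\le\eta:=C'\sqrt{d\log n}/n$ with probability $1-O(1/n)$. Theorem 2.1 now applies. ∎

### C.2 Proof of Corollary 2.4

Constants here depend only on $\kappa,\beta_0,p,\Gamma$. Write $\vartheta_r=(w_r,c_r)$, and define $\bar A_i(w,c)=(x_i^\top w,c)$, including for $i=0$. Let $A_i$ apply $\bar A_i$ to each neuron. Training has the form (3), where for $z=(z_1,\dots,z_m)$,
$$g_i(z)_r=\sigma'(z_r)^\top\nabla\ell_{y_i}(\bar\sigma(z)),\qquad\bar\sigma(z)=\frac1m\sum_s\sigma(z_s).$$
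Here $\sigma'$ is the Jacobian of $\sigma$.

We will recover each coordinate of each $\bar A_0\vartheta_r$. Fix a neuron $r_0$ and a coordinate vector $e\in\mathbb R^{1+p}$.

**A weighted inner product.** On both the parameter space and the space of vectors $z$, use the inner product
$$\langle z,z'\rangle_\pi=\sum_r\pi_r\langle z_r,z_r'\rangle,\qquad\pi_r=\frac1{2m}+\frac12\mathbf 1_{r=r_0}.$$
Theorem 2.3 applies with transposes read as adjoints for this inner product. The adjoint of $A_i$ applies $\bar A_i^\top$ to each block, so the training recursion is unchanged and Assumption 4 holds.

The screen can be run on the maps $\bar A_i$, so it is shared by all choices of $(r_0,e)$. The query $\langle e,\bar A_0\vartheta_{r_0}\rangle$ is represented by the vector $v$ whose only nonzero block is $v_{r_0}=\bar A_0^\top e/\pi_{r_0}$.

**Smoothness.** Each block of $g_i$ is bounded, so $\|g_i\|_\pi\lesssim1$. The Jacobian has the form
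$$(J_i\zeta)_r=U_r\zeta_r+\frac1m\sum_sV_{rs}\zeta_s .$$
Here $U_r$ is a bounded Lipschitz function of $(z_r,\bar\sigma(z))$. The matrix $V_{rs}=\sigma'(z_r)^\top\nabla^2\ell_{y_i}(\bar\sigma(z))\,\sigma'(z_s)$ is a bounded Lipschitz function of $(z_r,z_s,\bar\sigma(z))$. The adjoint is
$$(J_i^\dagger a)_s=U_s^\top a_s+\frac1{m\pi_s}\sum_r\pi_rV_{rs}^\top a_r,\qquad\text{where }\frac1{m\pi_s}\le2 .\tag{16}$$
Hence $\|(J_i^\dagger a)_s\|\lesssim\|a_s\|+\|a\|_\pi$, and $J_i$ has bounded operator norm.

We also have $\|\bar\sigma(z)-\bar\sigma(z')\|\lesssim\|z-z'\|_\pi$. If $\max_r\|a_r\|\le\eta$, then (16) gives
$$\big\|\big((J_i(z)-J_i(z'))^\dagger a\big)_s\big\|\lesssim\eta\big(\|z_s-z_s'\|+\|z-z'\|_\pi\big).$$
So Assumption 5 holds with a constant $\beta$, provided that every block of every $a_{it}^*$ has norm at most $\eta$.

**Influence scale.** For any uniformly bounded matrices $O_i$, the matrix $\frac1n\sum_{i\in\mathcal C}\bar A_i^\top O_i\bar A_i$ has bounded norm. Substituting (16) into the clean backward recursion therefore gives, for any terminal vector,
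$$\max_s\|u_{t,s}^*\|\le(1+O(\gamma_t))\max_s\|u_{t+1,s}^*\|.$$
The recursion is linear and $\pi_{r_0}\ge\frac12$. So $u_{t,s}^*=\Xi_{t,s}\bar A_0^\top e$ for matrices $\Xi_{t,s}$ of bounded norm that do not depend on $x_0$.

Note that $\|\bar A_i\|\lesssim\sqrt d$ for clean $i$. If $e$ is not the first coordinate vector, then $\bar A_0^\top e$ is a unit vector, and $\|\bar A_iu_{t,s}^*\|\lesssim\sqrt d$. If $e$ is the first coordinate vector, then each coordinate of $\bar A_iu_{t,s}^*$ equals $\langle z,x_0\rangle$ for some $z$ independent of $x_0$ with $\|z\|\lesssim\sqrt d$.

Apply the sub-Gaussian tail bound and a union bound over $i,t,s,r_0$ and the coordinates. With probability at least $1-1/n$, Assumption 5 holds for all queries with
$$\eta=C'\sqrt{d\log(nmN)}/n .$$

**The network output.** Let $z^*$ and $\tilde z$ list the $m(p+1)$ queried coordinates of the clean model and of the model trained on $S$. Let $\hat z$ list their repaired values, and let $\mathbf s_i$ list the scores of sample $i$. Theorem 2.3 gives
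$$\|\hat z-z^*\|_\infty\lesssim k\eta,\qquad\Big\|\hat z-\tilde z-\sum_{i\in B}\mathbf s_i\Big\|_\infty\lesssim k\eta .$$
The output is $\mathsf f(z)=\varphi(\bar\sigma(z))$, and $\|\nabla\mathsf f\|_1\lesssim1$ everywhere. Define
$$\hat p=\mathsf f(\hat z),\qquad\bar g=\int_0^1\nabla\mathsf f\big(\tilde z+t(\hat z-\tilde z)\big)\,dt,\qquad s_i=\langle\bar g,\mathbf s_i\rangle .$$
Then $|\hat p-p^*|\lesssim k\eta$, which is the repair bound. Moreover,
$$\hat p-\tilde p=\langle\bar g,\hat z-\tilde z\rangle=\sum_{i\in B}s_i+O(k\eta),$$
which gives the no-hiding bound. The no-framing bound follows from the coordinatewise bounds and $\|\bar g\|_1\lesssim1$. ∎

### C.3 Proof of Proposition 2.5

Let $z=x_0/\|x_0\|$ and $\theta_\perp=\theta_\circ-(z^\top\theta_\circ)z$. Independently for each sample, the adversary couples the clean label optimally with a label drawn from the logistic model with parameter $\theta_\perp$.

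The sigmoid is $\frac14$-Lipschitz. The expected number of labels that differ is therefore at most
$$\frac n4\,\mathbb E\big[|z^\top\theta_\circ|\,|z^\top x_1|\big]\le\frac n{4\sqrt d}.$$
The adversary installs the new labels if at most $k$ of them differ, and otherwise does nothing. By Markov's inequality, the second case has probability at most $n/(4k\sqrt d)$.

Given $x_0$ and $\theta_\perp$, the sign of $\theta_\circ^\top x_0$ is uniform and independent of the relabeled dataset. A predictor that receives the relabeled dataset is thus correct with probability at most $\frac12$. Adding the probability of the second case proves the bound. ∎
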